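# On the Strong Stabilization of Diffusively Coupled Reciprocal Agents and the Price of Give-and-Take

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many unstable poles the edge controllers of a diffusively coupled network need in order to stabilize it internally. We consider finite-dimensional LTI agents with proper, symmetric transfer functions of full normal rank and no common unstable dynamics, coupled by symmetric edge controllers. In the SISO case symmetry is automatic. We give an explicit formula for the least number of unstable poles. It is the same for all connected graphs, and the poles can be divided among the edges at will. In particular, we obtain a necessary and sufficient condition for stabilization by stable edge controllers. Unlike parity interlacing, it involves integers rather than signs, and it can fail for agents without finite zeros. For SISO agents, one asymmetric link reduces it to classical parity interlacing.

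*Keywords:* Multi-agent systems, strong stabilization, decentralized control, reciprocity.

## 1. Introduction

Agents are *diffusively coupled* if each link between them measures the difference of two outputs and returns equal and opposite inputs. Barkai, Mirkin, and Zelazo (2023) proved that such links cannot internally stabilize agents that all share an unstable pole and a direction of that pole. They concluded that a group of unstable agents has to be made nonuniform, for instance by adding a leader.

This work studies what is required of the links once that has been done. One would like them to be stable, since an unstable edge controller diverges when its loop is opened. For unstructured controllers this is the *strong stabilization* problem. It is solvable iff the plant has an even number of real poles between any two of its blocking zeros in $[0,\infty]$ (Youla et al., 1974). The least number of unstable controller poles is also a parity count (Vidyasagar, 1985, Sec. 5.3).

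For decentralized controllers, parity interlacing with respect to decentralized blocking zeros is necessary, and it is sufficient under an additional connectivity condition on the plant (Ünyelioğlu et al., 1995). Özgüler and Ünyelioğlu (1992) treat the associated pole count. Diffusive networks, however, meet an obstruction that these tests do not detect.

### 1.1. Motivating example

Place the agents
$$P_1(s)=\frac1{s-3},\qquad P_2(s)=P_3(s)=\frac1{s-1}$$
on the path 1–2–3. No pole is common to all three. The plant seen by the two edge controllers has off-diagonal entries $\pm1/(s-1)$. It therefore has no finite blocking zeros, decentralized or otherwise, and the parity tests hold vacuously.

Yet no stable edge controllers work. The overall controller $K$ is symmetric and satisfies $K\mathbf 1=0$. If it is stable, then
$$H(\sigma)=\operatorname{diag}\{\sigma-3,\sigma-1,\sigma-1\}-K(\sigma)$$
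is continuous for $\sigma\ge0$ and positive definite for large $\sigma$. But $\mathbf 1^\top H(\sigma)\mathbf 1=3\sigma-5$. Hence $H(\sigma)$ is singular for some $\sigma\ge5/3$, which is a pole of the disturbance response $H^{-1}$.

One unstable pole is enough. The edge controllers $-(70s-91)/(s-70)$ and $-5$ give the Hurwitz characteristic polynomial
$$s^4+75s^3+65s^2+48s+21.$$

### 1.2. Contribution

The example suggests tracking the inertia of $H(\sigma)$ instead of the sign of its determinant. We show that this gives the complete answer for finite-dimensional reciprocal agents of full normal rank with reciprocal links.

The agents determine an interval of integers at each $\sigma\in[0,\infty]$. If they have no common unstable dynamics, the least number of unstable controller poles equals the least total variation of an integer function confined to these intervals. The graph does not enter, so a spanning tree needs no more unstable poles than the complete graph.

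Our bookkeeping device is a version of the matrix Cauchy, or Maslov, index, which is well known in the realization theory of reciprocal systems (Bitmead and Anderson, 1977; Hughes, 2018). It yields the lower bound. The main work is to attain that bound on an arbitrary connected graph. The key fact is that, at all but finitely many $\sigma$, the edge gains producing a given inertia form a connected set.

Section 2 states the problem. Section 3 presents and proves the main result. Section 4 specializes it to SISO agents and isolates the role of symmetry, and Section 5 concludes. Two appendices contain lemmas on quadratic forms, intervals, and multi-affine polynomials.

#### Notation

The closed right half-plane is $\bar{\mathbb C}_0$, and $\mathbb I:=[0,\infty]$ is regarded as a compact interval. The ring of real-rational proper functions with no poles in $\bar{\mathbb C}_0$ is $RH_\infty$. Its *units* are its invertible elements. Poles in $\bar{\mathbb C}_0$ are called unstable and are counted with McMillan multiplicity.

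The symbol $\top$ denotes transposition without conjugation, and $\mathbf 1$ is the vector of ones. For a real quadratic form $q$, the numbers of negative, nonpositive, and nonnegative eigenvalues are $n_-(q)$, $n_\le(q)$, and $n_\ge(q)$. A polynomial is *multi-affine* if it has degree at most one in each variable. A set of negative dimension is empty.

## 2. Problem formulation

Consider $\nu\ge2$ agents $P_i$, each with $m$ inputs and $m$ outputs, on a connected simple graph $\mathcal G$ with $\mu$ edges and incidence matrix $E$. Let $P:=\operatorname{diag}\{P_i\}$ and $n:=\nu m$. The closed loop is
$$y=P(u+d_u)+d_y,\qquad u=Ky,\qquad K:=(E\otimes I_m)\operatorname{diag}\{K_{\mathrm e,j}\}(E^\top\otimes I_m).\tag{1}$$
It is *internally stable* if the map $(d_y,d_u)\mapsto(y,u)$ is well defined and stable. Unless stated otherwise, the *edge controllers* $K_{\mathrm e,j}$ are real rational, proper, and symmetric.

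Let $P_i=N_iM_i^{-1}$ be right coprime factorizations over $RH_\infty$, and put $N:=\operatorname{diag}\{N_i\}$ and $M:=\operatorname{diag}\{M_i\}$. We assume that

- $\mathcal A_1$: each $P_i$ is real rational and proper, $P_i=P_i^\top$, and $\det P_i\not\equiv0$;
- $\mathcal A_2$: $\bigcap_i\ker M_i(\lambda)^\top=\{0\}$ for all $\lambda\in\bar{\mathbb C}_0$.

Assumption $\mathcal A_1$ covers all nonzero proper rational SISO agents. It implies that $N_i^\top M_i=M_i^\top N_i$ and that $M_i^\top$ is a left denominator of $P_i$. The two necessary conditions of Barkai et al. (2023, Thm. 3.1) thus both become $\mathcal A_2$, so nothing is lost by assuming it. The equality in $\mathcal A_2$ also holds at $\lambda=\infty$, where $M_i$ is invertible.

Our question is: *what is the least total number of unstable poles in edge controllers that internally stabilize (1), and when is it zero?*

## 3. The main result

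The answer is built from two kinds of data on $\mathbb I$.

The first is a set of angles. By Rellich's theorem (Kato, 1976, §II.6), a real symmetric matrix depending analytically on a real parameter has an analytic orthogonal diagonalization. Apply it in the variable $1/(1+\sigma)$, after clearing denominators, to get
$$P(\sigma)=U(\sigma)\operatorname{diag}\{\tan\pi\phi_k(\sigma)\}_{k=1}^n\,U(\sigma)^\top.\tag{2}$$
Here $U$ is orthogonal, $U$ and the $\phi_k$ are continuous on $\mathbb I$, and $|\phi_k(\infty)|<1/2$. Each $\phi_k$ is an integer at only finitely many points. For SISO agents, $\pi\phi_i$ is simply $\arctan P_i(\sigma)$, continued through the poles.

The second is a quadratic form. On the real space $Y_i:=\operatorname{Im}N_i(\sigma)$ define
$$q_i\bigl(N_i(\sigma)\xi\bigr):=\xi^\top N_i(\sigma)^\top M_i(\sigma)\xi.$$
This is well defined because $N_i^\top M_i=M_i^\top N_i$. Let $q_0$ be the form $\sum_iq_i$ on $Y_0:=\bigcap_iY_i$. If no agent has a zero at $\sigma$, i.e. if $N(\sigma)$ is invertible, then $Y_0=\mathbb R^m$ and the matrix of $q_0$ is
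$$Q(\sigma):=\sum_{i=1}^\nu P_i^{-1}(\sigma).$$

The *window* $W(\sigma)$ is the set of integers between
$$w_-(\sigma):=\sum_k\lfloor\phi_k(\sigma)\rfloor+n_\le(q_0)\quad\text{and}\quad w_+(\sigma):=\sum_k\lceil\phi_k(\sigma)\rceil-n_\ge(q_0),\tag{3}$$
endpoints included. Finally, let
$$\tau:=\max\sum_{l=1}^h\operatorname{dist}\bigl(W(t_{l-1}),W(t_l)\bigr),\tag{4}$$
where the maximum is over all finite sequences $t_0<\dots<t_h$ in $\mathbb I$.

Call $\sigma\in\mathbb I$ *critical* if it is $0$, $\infty$, a zero of an agent, or a point where the rank of $Q$ is below its normal rank. There are finitely many such points. We show below that all windows are nonempty and that only critical points are needed in (4).

**Theorem 3.1.** *Let $\mathcal A_1$ and $\mathcal A_2$ hold and let $\mathcal G$ be connected.*

*i) Symmetric edge controllers that internally stabilize (1) have, in total, at least $\tau$ poles in $(0,\infty)$.*

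*ii) For any nonnegative integers $\tau_1,\dots,\tau_\mu$ with sum $\tau$, there are internally stabilizing symmetric edge controllers such that $K_{\mathrm e,j}$ has exactly $\tau_j$ poles in $\bar{\mathbb C}_0$.*

*In particular, stable symmetric edge controllers can internally stabilize (1) iff*
$$\max_{\sigma\in\mathbb I}w_-(\sigma)\le\min_{\sigma\in\mathbb I}w_+(\sigma).\tag{5}$$

The proof is given in §3.1. The formula is especially simple for agents without real unstable zeros.

**Corollary 3.2.** *Suppose, in addition, that all agents are strictly proper, have no zeros in $[0,\infty)$, and are positive definite for large real $s$. Then*
$$\tau=\max_{0\le\sigma<\infty}n_\le\bigl(Q(\sigma)\bigr).$$

*Proof.* We have $W(\infty)=\{0\}$. For finite $\sigma$ all angles lie in $(0,1)$, so $w_-=n_\le(Q)$ and $w_+=\nu m-n_\ge(Q)$. All these windows contain $m$. Hence only the distance to $W(\infty)$ contributes to (4). ∎

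For example, take collocated mechanical agents $P_i=(J_is^2+D_is+S_i)^{-1}$ satisfying $\mathcal A_2$, with symmetric coefficients, $J_i>0$, and $D_i\ge0$. Then $\tau$ is the number of nonpositive eigenvalues of the total stiffness $\sum_iS_i$.

### 3.1. Proof of Theorem 3.1

Fix a basis $v_1,\dots,v_m$ of $\mathbb R^m$. Let $f_1,\dots,f_r$, where $r=\mu m$, be the Kronecker products of the columns of $E$ with these vectors. We call them *channels*. Put
$$L(x):=\sum_{j=1}^rx_jf_jf_j^\top,\qquad\Delta(s,x):=\det\bigl(M(s)+L(x)N(s)\bigr).$$
For any proper scalar transfer functions $x_j$, the controller $K=-L(x)$ has the form (1) with symmetric edge controllers. The polynomial $\Delta$ is multi-affine in $x$. Because $\mathcal G$ is connected, the common kernel of the $f_j^\top$ consists of the vectors $\mathbf 1\otimes v$.

#### 3.1.1. Levels

For $\sigma\in\mathbb I$, let $q:=\bigoplus_iq_i$ on $Y:=\operatorname{Im}N(\sigma)$. Given a real symmetric $n\times n$ matrix $L$, let $q_L(y):=q(y)+y^\top Ly$ on $Y$. Call the pair $(\sigma,L)$ *regular* if $M(\sigma)+LN(\sigma)$ is nonsingular. Its *level* is
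$$\operatorname{lev}(\sigma,L):=\sum_k\lfloor\phi_k(\sigma)\rfloor+n_-(q_L).$$

**Lemma 3.3.** *A pair is regular iff $q_L$ is nondegenerate. The level is locally constant on the open set of regular pairs.*

*Proof.* Let $S:=\operatorname{diag}\{\sin\pi\phi_k\}$, $C:=\operatorname{diag}\{\cos\pi\phi_k\}$, and $\hat L:=U^\top LU$. The matrices
$$\begin{bmatrix}N\\M\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}US\\UC\end{bmatrix}$$
are continuous and have full column rank on $\mathbb I$. Their images agree off the poles of $P$, and hence everywhere.

Fix $\sigma_0$ and let $Z:=\{k\mid\phi_k(\sigma_0)\in\mathbb Z\}$. At $\sigma_0$, the columns of $U$ with indices outside $Z$ form a basis of $Y$. In this basis $q_L$ is the corresponding principal block of
$$\operatorname{diag}\{\cot\pi\phi_k\}+\hat L.\tag{6}$$
For $k\in Z$, the $k$th column of $C+\hat LS$ is, up to sign, the $k$th standard basis vector. So $C+\hat LS$ is nonsingular iff that block is. This proves the first claim.

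Now let $(\sigma,L)$ be close to a regular pair $(\sigma_0,L_0)$. The block outside $Z$ stays nonsingular and keeps its inertia, which settles the case $\sigma=\sigma_0$.

If $\sigma\ne\sigma_0$, then $q_L$ is the whole matrix (6). The Schur complement of the block is $\operatorname{diag}\{\cot\pi\phi_k\}_{k\in Z}$ plus a bounded matrix, and these cotangents tend to infinity in modulus as $\sigma\to\sigma_0$. The complement thus has one negative eigenvalue for each $k\in Z$ with $\phi_k(\sigma)<\phi_k(\sigma_0)$. This exactly offsets the decrease of $\sum_k\lfloor\phi_k\rfloor$. ∎

**Lemma 3.4.** *If $(\sigma,L)$ is regular and $L(\mathbf 1\otimes I_m)=0$, then $\operatorname{lev}(\sigma,L)\in W(\sigma)$. Moreover, $W(\sigma)\neq\emptyset$, and for every $c\in W(\sigma)$ the set*
$$X(\sigma,c):=\{x\in\mathbb R^r\mid(\sigma,L(x))\text{ is regular and has level }c\}$$
*is nonempty.*

*Proof.* Apply Lemma A.1 with the functionals $f_j^\top$. Their common kernel in $Y$ is $\mathbf 1\otimes Y_0$, on which $q_L$ restricts to $q_0$. If $y=\mathbf 1\otimes v$ is in the radical of $q$, then $y^\top M(\sigma)\xi=0$ for all $\xi$, so $v=0$ by $\mathcal A_2$. The lemma therefore applies. Its bounds become (3), because $\dim Y=\sum_k(\lceil\phi_k\rceil-\lfloor\phi_k\rfloor)$. ∎

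The two lemmas imply that $W(\sigma_0)\subset W(\sigma)$ for $\sigma$ near $\sigma_0$. Between consecutive critical points $a<b$, every term of (3) is constant. Hence
$$W(a)\cup W(b)\subset W(\sigma),\qquad a<\sigma<b.\tag{7}$$
Moving each $t_l$ in (4) to the largest critical point not exceeding it can thus only increase the sum. So the maximum exists and is attained at critical points.

#### 3.1.2. The lower bound

Let $K$ be internally stabilizing. For small $\epsilon>0$, so is $K_\epsilon(s):=K(s+\epsilon)$. Indeed, the shifted coprime factors converge in the $H_\infty$ norm, and invertibility over $RH_\infty$ is an open condition. Choose $\epsilon$ so that no critical point is a pole of $K_\epsilon$.

Off the poles of $K_\epsilon$, internal stability makes $(\sigma,-K_\epsilon(\sigma))$ regular. Its level $c(\sigma)$ is locally constant and belongs to $W(\sigma)$.

Let $p\in(0,\infty)$ be a pole of $K_\epsilon$ of multiplicity $d$. Near $p$, the function $P^{-1}$ is analytic and the floors of the angles are constant. Up to a constant, $c$ is then the number of negative eigenvalues of
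$$T_{\mathrm d}:=(P^{-1}-K_\epsilon)^{-1}.$$
This symmetric matrix is the closed-loop transfer function from $d_u$ to $y$, so it is analytic at $p$. The jump of $c$ is therefore at most $\dim\ker T_{\mathrm d}(p)$ in modulus.

That dimension is at most the order of the zero of $\det T_{\mathrm d}$, which equals the order of the pole of $\det(P^{-1}-K_\epsilon)$. The last determinant is a combination of minors of $K_\epsilon$ with analytic coefficients, so its pole has order at most $d$.

Consequently, for critical $a<b$,
$$\operatorname{dist}(W(a),W(b))\le|c(a)-c(b)|\le\#\{\text{poles of }K\text{ in }(a+\epsilon,b+\epsilon)\}.\tag{8}$$
Summing over a maximizing sequence in (4) shows that $K$ has at least $\tau$ poles in $(0,\infty)$. The multiplicity of a pole in $K$ is at most the sum of its multiplicities in the edge controllers. This proves i).

#### 3.1.3. Gains of a given level

If $\nu=2$ and $P_1+P_2\equiv0$, then $\mathcal A_2$ forces both agents to be stable. Thus $K=0$ works and $\tau=0$ by i). We exclude this case from now on.

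Let $G_{jk}:=f_j^\top Pf_k$. For a generic basis $v_1,\dots,v_m$, the graph on the channels that joins $j$ and $k$ when $G_{jk}\not\equiv0$ is connected:

- If $\nu\ge3$, channels of distinct edges meeting at node $i$ have $G_{jk}=\pm v_a^\top P_iv_b\not\equiv0$, and $\mathcal G$ is connected with at least two edges.
- If $\nu=2$, all entries $G_{ab}=v_a^\top(P_1+P_2)v_b$ are nonzero.

Fix such a basis. Call a multi-affine polynomial $\Phi(s,x)$ with coefficients in $RH_\infty$ *admissible* if

- (a) $\Phi(\lambda,\cdot)\not\equiv0$ for every $\lambda\in\bar{\mathbb C}_0\cup\{\infty\}$, and
- (b) for all but finitely many $\lambda\in\mathbb C$, the polynomial $\Phi(\lambda,\cdot)$ is irreducible over $\mathbb C$ and depends on every variable.

For $\Delta$, property (a) is the absence of unstable decentralized fixed modes. A similar effect of symmetry is known for collocated flexible structures (West-Vukovich et al., 1984).

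**Lemma 3.5.** *The polynomial $\Delta$ is admissible.*

*Proof.* Fix $\lambda\in\bar{\mathbb C}_0\cup\{\infty\}$ and choose $x\in\mathbb C^r$ to maximize the rank of $H:=M+L(x)N$ at $\lambda$. Let $H\xi=0$ and put $y:=N\xi$. Since $N^\top H$ is symmetric, $y^\top H=0$.

If $f_j^\top y\ne0$, then $f_j$ is outside the column space of $H$ and $f_j^\top N$ is outside its row space. Changing $x_j$ would then raise the rank. Hence $f_j^\top y=0$ for all $j$, so that $y=\mathbf 1\otimes v$ and $y^\top M=y^\top H=0$. By $\mathcal A_2$, $y=0$. Then $N\xi=M\xi=0$, and $\xi=0$ by coprimeness. This proves (a).

Off the poles of $P$,
$$\Delta=\det M\cdot\det(I+G\operatorname{diag}\{x_j\}).$$
For $r=1$, property (b) follows from $G\not\equiv0$. Let $r\geq2$, and suppose that the last determinant is reducible or omits a variable at $\lambda$. Being multi-affine, it is then a product of two polynomials with constant terms one, in complementary nonempty groups of variables.

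For $j$ and $k$ in different groups, the coefficient of $x_jx_k$ gives
$$G_{jj}G_{kk}-G_{jk}^2=G_{jj}G_{kk},$$
so $G_{jk}(\lambda)=0$. As the graph on the channels is connected, this can hold for all such pairs at only finitely many $\lambda$. ∎

The next lemma is the reason why the graph does not affect the answer.

**Lemma 3.6.** *For all but finitely many $\sigma\in\mathbb I$, the set $X(\sigma,c)$ is connected for every $c\in W(\sigma)$.*

*Proof.* Take a noncritical $\sigma$ that is not an exception to (b), and let $H(x):=P^{-1}(\sigma)+L(x)$. Then $\det H$ is a nonzero multiple of $\Delta(\sigma,\cdot)$. Both $\det H$ and its gradient vanish on
$$\Sigma:=\{x\in\mathbb R^r\mid\dim\ker H(x)\ge2\}.$$
By Lemma B.1, $\dim\Sigma\le r-3$.

Let $\Pi:\mathbb R^r\to\mathbb R^r/\mathbb R\mathbf 1$ be the quotient map. The closure of $\Pi(\Sigma)$ is semialgebraic of codimension at least two, so its complement is connected and dense.

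The ordered eigenvalues of $H(x+t\mathbf 1)$ are nondecreasing in $t$. Each line $x+\mathbb R\mathbf 1$ therefore meets $X(\sigma,c)$ in an interval, possibly empty. By Lemma A.1, the level along the line runs from $w_+(\sigma)$ to $w_-(\sigma)$, and there are only finitely many singular points on it. If the line misses $\Sigma$, the level changes by at most one at each of them, so the value $c$ occurs.

Thus $\Pi(X(\sigma,c))$ contains a connected dense set and is itself connected. The restriction of $\Pi$ to the open set $X(\sigma,c)$ is an open map with connected fibers and connected image. Hence $X(\sigma,c)$ is connected. ∎

#### 3.1.4. Construction of the controllers

By Lemma A.2, we can select an integer from each critical window so that the selection has total variation $\tau$. Interpolate monotonically between consecutive selections by unit jumps. By (7), the resulting step function satisfies $c(\sigma)\in W(\sigma)$, and both one-sided values at a jump belong to the window there.

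Place the jumps at distinct noncritical points $p_1,\dots,p_\tau$ that are not exceptions to (b). Assign each of them to a channel, giving every edge its prescribed number. Define
$$d_j(s):=\prod_{p_l\text{ assigned to }j}\frac{s-p_l}{s+1},\qquad\Phi(s,x):=\Delta\bigl(s,x/d(s)\bigr)\prod_{j=1}^rd_j(s),$$
where $x/d$ is taken entrywise. The polynomial $\Phi$ is multi-affine with coefficients in $RH_\infty$.

Off the points $p_l$, it inherits (a) and (b) from $\Delta$. At a point $p$ assigned to channel $j$, it is a nonzero multiple of $x_j\,\partial\Delta/\partial x_j$, with the other variables rescaled. This is not identically zero, by the choice of $p$. So $\Phi$ is admissible.

Let $\Omega\subset\mathbb I\times\mathbb R^r$ consist of those $(\sigma,x)$ for which $\Phi(\sigma,x)\ne0$ and
$$\operatorname{lev}\bigl(\sigma',L(x/d(\sigma'))\bigr)=c(\sigma')$$
for all $\sigma'\notin\{p_1,\dots,p_\tau\}$ near $\sigma$. This set is open. Indeed, take a small product neighborhood on which $\Phi\ne0$. By Lemma 3.3, the level is constant on each of the at most two pieces that remain after a jump point is removed.

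For $\sigma\notin\{p_l\}$, the fiber of $\Omega$ is a rescaled copy of $X(\sigma,c(\sigma))$. It is nonempty and, with finitely many exceptions, connected.

It remains to show that the fiber at a jump $p$ is nonempty. Let $j$ be its channel and let $c_*$ be the smaller one-sided value of $c$, so that $w_-(p)\le c_*\le w_+(p)-1$. Put
$$H(\sigma):=P^{-1}(\sigma)+\sum_{l\ne j}\frac{x_l}{d_l(\sigma)}f_lf_l^\top.$$
At $p$, the derivative $\partial\Delta/\partial x_j$ equals $\det N\cdot f_j^\top\operatorname{adj}(H)f_j$. This is nonzero iff $H(p)$ is nondegenerate on the hyperplane $f_j^\perp$.

Apply Lemma A.1 to $P^{-1}(p)$ on this hyperplane, with the functionals $f_l^\top$, $l\ne j$. Their common kernel is still $\mathbf 1\otimes\mathbb R^m$. The hypothesis on the radical holds because some form in the family is nondegenerate. The dimension has dropped by one, so we can choose $x_l$, $l\neq j$, such that the restricted form is nondegenerate and
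$$\sum_k\lfloor\phi_k(p)\rfloor+n_-\bigl(H(p)|_{f_j^\perp}\bigr)=c_*.$$

By a Schur complement, for $\sigma$ near $p$, adding $\gamma f_jf_j^\top$ to $H(\sigma)$ gives level $c_*$ for large positive $\gamma$ and level $c_*+1$ for large negative $\gamma$. Now $\gamma=x_j/d_j(\sigma)$ changes sign through infinity at $p$. One of the choices $x_j=\pm1$ therefore matches $c$ on both sides of $p$, and then $(p,x)\in\Omega$.

Lemma B.2 now gives a continuous section of $\Omega$. By Lemma B.3, there is $k\in RH_\infty^r$ such that $\Phi(s,k(s))$ is a unit. Set $K:=-L(k/d)$ and $F:=[f_1\ \cdots\ f_r]$. Equations (1) are equivalent to $y=N\xi+d_y$ and $u=-F\operatorname{diag}\{k_j\}\eta$, where
$$\begin{bmatrix}M&F\operatorname{diag}\{k_j\}\\-F^\top N&\operatorname{diag}\{d_j\}\end{bmatrix}\begin{bmatrix}\xi\\\eta\end{bmatrix}=\begin{bmatrix}d_u\\F^\top d_y\end{bmatrix}.$$
The determinant of this matrix is $\Phi(s,k(s))$, so (1) is internally stable.

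The edge controllers are proper because $d_j(\infty)=1$. Each has at most its prescribed number of unstable poles, and i) forces equality. This proves ii).

Finally, $\tau=0$ iff every two windows intersect, which is (5). ∎

### 3.2. Generalizations

#### 3.2.1. Location of the poles

Inequality (8) holds for arbitrary $a<b$ in $\mathbb I$, provided that neither is a pole of $K_\epsilon$. Letting $\epsilon\to0$ shows that every stabilizing $K$ has at least $\operatorname{dist}(W(a),W(b))$ poles in $(a,b]$. In §1.1, for instance, an unstable controller pole to the right of $5/3$ is unavoidable.

#### 3.2.2. Infinite-dimensional edge controllers

Condition (5) remains necessary for real symmetric edge controllers in $H_\infty$, such as those containing delays. Suppose that they stabilize (1), so that $(M-KN)^{-1}\in H_\infty$. Let $\psi(s):=(s+\epsilon)/(1+\epsilon s)$.

Composition with $\psi$ does not increase the $H_\infty$ norm, while $M\circ\psi\to M$ and $N\circ\psi\to N$ uniformly as $\epsilon\to0$. Hence $K\circ\psi$ is stabilizing for small $\epsilon>0$. Each $K_{\mathrm e,j}\circ\psi$ is the uniform limit of its Taylor polynomials in $(1-s)/(1+s)$. These provide stable, symmetric, real-rational stabilizing edge controllers.

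## 4. SISO agents

Let $m=1$. Assumption $\mathcal A_2$ now says that no unstable pole is common to all agents. The terms in (3) involving $q_0$ vanish at the zeros of the agents. Elsewhere they are the indicators of $Q\le0$ and $Q\ge0$.

**Corollary 4.1.** *Let strictly proper SISO agents satisfy $\mathcal A_1$ and $\mathcal A_2$ and have no zeros in $[0,\infty)$. If their high-frequency gains all have the same sign and $\sum_i1/P_i$ vanishes somewhere in $[0,\infty)$, then $\tau=1$. Otherwise $\tau=0$.*

*Proof.* For equal signs, apply Corollary 3.2, replacing $(P,K)$ with $(-P,-K)$ if needed. For mixed signs, $\sum_i\lfloor\phi_i\rfloor\le-1$ and $\sum_i\lceil\phi_i\rceil\ge1$ at every finite $\sigma$. All windows then contain $0$. ∎

Thus the agents $1/(s-a_i)$ can be stabilized by stable links iff $\sum_ia_i<0$. Adding a stable leader of this form secures $\mathcal A_2$, but it permits stable links only if it outweighs all the other agents together.

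For stable links, the obstruction found by Barkai et al. (2023) for identical agents can also survive perturbation.

**Corollary 4.2.** *Let $P_0$ be a strictly proper real-rational SISO system with a pole of odd order in $(0,\infty)$. Then $P_0$ has a neighborhood in the graph topology such that no group of strictly proper real-rational agents from it can be internally stabilized by stable edge controllers. The neighborhood does not depend on $\nu$ or on the connected graph.*

*Proof.* The angle $\phi_0$ of $P_0$ vanishes at infinity and crosses a half-integer. Hence $1/2<|\phi_0(\sigma_*)|<1$ for some $\sigma_*$. Changing signs if needed, assume that $\phi_0(\sigma_*)>0$.

Since $\mathrm e^{2\pi\mathrm i\phi_i}=(M_i+\mathrm iN_i)/(M_i-\mathrm iN_i)$, the angles depend continuously on the coprime factors, uniformly on $\mathbb I$. Agents close to $P_0$ therefore have $\phi_i(\sigma_*)\in(1/2,1)$. Then $Q(\sigma_*)<0$ and $w_-(\sigma_*)=1$, whereas $w_+(\infty)=0$. So either $\mathcal A_2$ or (5) fails. ∎

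With real unstable zeros, $\tau$ can grow with the size of the network. The contributions of different agents can also cancel.

**Example 1.** Let $\nu\ge4$ be even and let
$$P_i(s)=\varepsilon_i\frac{s-z_i}{(s-a_i)(s+1)},\qquad0<z_1<\dots<z_\nu<\min_ia_i,$$
where $\varepsilon_i=\pm1$ and the $a_i$ are not all equal. Each agent violates parity interlacing. The number $\varepsilon_i\phi_i$ lies in $(0,1)$ for $z_i<\sigma<\infty$, equals $1$ at $z_i$, and lies in $(1,3/2)$ for $\sigma<z_i$.

Suppose that all $\varepsilon_i=1$. Then $w_-(0)=\nu$ and $W(\infty)=\{0\}$. The windows contain $\nu$ on $[0,z_\nu]$ and contain $1$ on $(z_\nu,\infty)$. Hence $\tau=\nu$.

Suppose instead that $\varepsilon_i=(-1)^i$. Then $\sum_i\lfloor\phi_i\rfloor\le1-\nu/2$ and $\sum_i\lceil\phi_i\rceil\ge\nu/2$ at every finite $\sigma$. All windows contain $0$, so $\tau=0$. Stable links can therefore stabilize a group in which no agent can be stabilized by a stable controller of its own.

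### 4.1. Diffusive control laws and the role of symmetry

The obstruction could be blamed on relative sensing, on sparsity, or on the equal and opposite action of each link. The next result shows that the last of these is essential. Call a link between agents 1 and 2 *asymmetric* if it contributes $-\kappa_1(y_1-y_2)$ to $u_1$ and $-\kappa_2(y_2-y_1)$ to $u_2$, with independent controllers $\kappa_1$ and $\kappa_2$.

**Proposition 4.3.** *Let SISO agents satisfy $\mathcal A_1$ and $\mathcal A_2$, and let one arbitrarily chosen link of the connected graph be asymmetric. Stable controllers can internally stabilize the network iff $\det M$ has the same sign at all points of $\mathbb I$ where every agent vanishes.*

This is the parity interlacing property of $P$, which any stable controller requires, even a centralized one with absolute measurements. It holds in §1.1 and in both cases of Example 1. In the first case of that example, one asymmetric link saves $\nu$ unstable poles.

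### 4.2. Proof of Proposition 4.3

If $K$ is stable and stabilizing, then $\det(M-KN)$ has constant sign on $\mathbb I$. It equals $\det M$ wherever $N=0$, which proves necessity.

For sufficiency, again discard the trivial case $\nu=2$, $P_1+P_2\equiv0$. Changing the sign of one pair $(N_i,M_i)$ if needed, assume that $\det M>0$ at the common zeros in $\mathbb I$. Keep only a spanning tree containing the asymmetric link.

Removing that link leaves two trees, which contain agents 1 and 2, respectively. For $i=1,2$, let $D_i+\gamma D_i'$ be the characteristic determinant of the $i$th tree when the feedback $-\gamma y_i$ is added at agent $i$. The asymmetric link is a rank-one perturbation, so the determinant of the whole network is
$$\Phi=D_1D_2+\kappa_1B_1+\kappa_2B_2,\qquad B_1:=D_1'D_2,\quad B_2:=D_1D_2'.$$
Setting $\kappa_1=\kappa_2$ recovers $\Delta$. Hence $\Phi$ has property (a).

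For all but finitely many $s$, the polynomials $B_1$ and $B_2$ are nonzero, since at zero gains they equal $P_1\det M$ and $P_2\det M$. They are also coprime. A common irreducible factor would involve the variables of only one tree, say the $i$th, and would divide both $D_i$ and $D_i'$. It would then be a proper factor of $\Delta$, contrary to Lemma 3.5. So $\Phi$ has property (b) as well.

Let $\Omega$ be the set of real points with $\sigma\in\mathbb I$ and $\Phi>0$. Its fibers at the common zeros are nonempty.

At any other $\sigma$, the polynomial $\Phi(\sigma,\cdot)$ is nonconstant. Otherwise (a) would give $\det M(\sigma)\ne0$, and the vanishing of the linear coefficients would give $P_1=P_2=0$ and $P_i+P_l=0$ along every other edge of the tree. Then all agents would vanish at $\sigma$. A nonconstant real multi-affine polynomial takes positive values, so all fibers are nonempty.

For all but finitely many $\sigma$, the set $\{B_1=B_2=0\}$ has codimension at least two in the space of the gains other than $\kappa_1,\kappa_2$. Its complement is connected and dense. Over each point of the complement, $\Phi>0$ defines a half-plane in $(\kappa_1,\kappa_2)$. These half-planes form a connected dense subset of the fiber of $\Omega$, which is therefore connected.

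Lemmas B.2 and B.3 now give stable controllers that make $\Phi=\det(M-KN)$ a unit. ∎

## 5. Concluding remarks

For finite-dimensional reciprocal agents of full normal rank, the absence of common unstable dynamics permits stabilization by reciprocal diffusive links, but the links may have to be unstable. The least number of their unstable poles is given by (4). It depends only on the agents, and all these poles can be assigned to any one edge. In the SISO case, one asymmetric link removes every obstruction to stable controllers other than the classical one.

The construction gives no bound on the order of the controllers or on the stability margins, both of which may depend on the graph. Nonreciprocal MIMO agents and infinite-dimensional agents are not covered.

## Appendix A. Quadratic forms and integer intervals

**Lemma A.1.** *Let $q$ be a quadratic form on a finite-dimensional real space $Y$. Let $g_1,\dots,g_r$ be linear functionals whose common kernel $Y_*$ meets the radical of $q$ only at zero. Every nondegenerate form $\tilde q$ that agrees with $q$ on $Y_*$ satisfies*
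$$n_\le(q|_{Y_*})\le n_-(\tilde q)\le\dim Y-n_\ge(q|_{Y_*}).$$
*Every integer in this range is attained by a nondegenerate form $q_x:=q+\sum_jx_jg_j^2$. For each $x$, the form $q_{x+t\mathbf 1}$ is nondegenerate for large $|t|$. It then attains the lower bound if $t>0$ and the upper bound if $t<0$.*

*Proof.* A subspace on which $\tilde q\le0$ meets a maximal positive definite subspace only at zero. Its dimension is thus at most $n_-(\tilde q)$. This gives the lower bound, and the upper bound follows by changing signs.

Let $R$ be the radical of $q|_{Y_*}$. Write $Y_*=Y'\oplus R$ and $Y=Y'\oplus R\oplus Y''$, with $Y''$ orthogonal to $Y'$ with respect to $q$. Then
$$q_{x+t\mathbf 1}=q|_{Y'}\oplus\begin{bmatrix}0&B\\B^\top&A+t\Gamma\end{bmatrix},\qquad\Gamma>0.$$
The hypothesis on the radical says that $B$ has full row rank.

For large positive $t$, the block $A+t\Gamma$ is positive definite, and its Schur complement $-B(A+t\Gamma)^{-1}B^\top$ is negative definite. The form is then nondegenerate, with $n_-(q|_{Y'})+\dim R=n_\le(q|_{Y_*})$ negative eigenvalues. The case of negative $t$ is symmetric.

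Both extreme values are thus attained on nonempty open sets. Choose a point in each, and pass from one to the other by changing one coordinate at a time. For a generic pair of points, all intermediate forms are nondegenerate. Each step has rank at most one and changes $n_-$ by at most one, so every intermediate value occurs. ∎

The next lemma is a discrete version of the relation between the play operator and truncated variation, cf. Łochowski (2013).

**Lemma A.2.** *Let $W_0,\dots,W_h$ be nonempty finite integer intervals. The minimum of $\sum_k|c_k-c_{k-1}|$ over $c_k\in W_k$ equals the maximum, over subsequences, of the sum of the distances between consecutive intervals.*

*Proof.* The minimum is at least the maximum by the triangle inequality. If all intervals share a point, both are zero.

Otherwise, let $l$ be the first index for which $W_l$ misses $J:=W_0\cap\dots\cap W_{l-1}$. Let $c_0$ be the point of $J$ nearest to $W_l$, and let $c_k$ be the point of $W_k$ nearest to $c_{k-1}$.

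Every upward move ends at the bottom of an interval, and every downward move ends at the top of one. If the first move is upward, then $c_0$ is the top of one of $W_0,\dots,W_{l-1}$, and symmetrically if it is downward. Each maximal monotone run thus goes from an endpoint of one interval to the facing endpoint of a later one, where the next run starts. Its length is the distance between these two intervals. Summing over the runs gives the reverse inequality. ∎

## Appendix B. Multi-affine polynomials

The first lemma and its proof can be found in Bath et al. (2024, Claim 3.5). We include the argument for completeness.

**Lemma B.1.** *Let $f\in\mathbb C[x_1,\dots,x_r]$ be irreducible and multi-affine and depend on every variable. The set where $f$ and its gradient vanish has dimension at most $r-3$.*

*Proof.* Suppose that this set has an irreducible component $Z$ of dimension at least $r-2$. For each $j$, write $f=A_j+x_jB_j$ with $A_j$ and $B_j$ independent of $x_j$. They are coprime, so their common zero set has dimension at most $r-2$.

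This set contains $Z$, which must then be one of its components. Hence $Z$ is invariant under translations of $x_j$. As $j$ is arbitrary, $Z=\mathbb C^r$, a contradiction. ∎

**Lemma B.2.** *Let $\Omega\subset\mathbb I\times\mathbb R^r$ be open. If all its fibers over $\mathbb I$ are nonempty and all but finitely many are connected, then $\Omega$ contains the graph of a continuous function on $\mathbb I$.*

*Proof.* By compactness, $\mathbb I$ can be divided into finitely many closed intervals, on each of which some constant function has its graph in $\Omega$. The division points can be chosen to have connected fibers.

At each division point, join the two adjacent constants by a path in its fiber. Being compact, this path also lies in all nearby fibers. Traverse it over a short interval around the division point. ∎

The last lemma passes from the real axis to the half-plane. It uses the idea of closing all loops but one generically, as in Corfmat and Morse (1976). It also uses the theorem of Youla et al. (1974) in the following form (Vidyasagar, 1985, Secs. 3.2 and 5.3):

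> If $a,b\in RH_\infty$ have no common zeros in $\bar{\mathbb C}_0\cup\{\infty\}$, and $a$ has the same sign at all zeros of $b$ in $\mathbb I$, then $a+bk$ is a unit for some $k\in RH_\infty$.

**Lemma B.3.** *Let $\Phi$ be admissible, and let $\chi:\mathbb I\to\mathbb R^r$ be continuous with $\Phi(\sigma,\chi(\sigma))\ne0$ on $\mathbb I$. Then $\Phi(s,k(s))$ is a unit for some $k\in RH_\infty^r$.*

*Proof.* Write $x=(x',x_r)$ and $\Phi=A(s,x')+x_rB(s,x')$. Use the coordinate $z=1/(1+s)$, in which $\mathbb I$ becomes $[0,1]$. By the Weierstrass theorem, there is a vector $k'$ of real polynomials in $z$ such that
$$\Phi\bigl(\sigma,k'(\sigma)+\eta,\chi_r(\sigma)\bigr)\ne0\quad\text{on }\mathbb I\tag{9}$$
for all sufficiently small $\eta\in\mathbb R^{r-1}$.

Let $\mathcal D$ be the cofinite set of $z\in\mathbb C$ at which the coefficients of $\Phi$ are finite and not all zero. By (a), it contains the image of $\bar{\mathbb C}_0\cup\{\infty\}$. Consider the variety
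$$V:=\{(z,x')\in\mathcal D\times\mathbb C^{r-1}\mid A=B=0\}.$$
All its fibers over $\mathcal D$ have dimension at most $r-2$. By (b), all but finitely many have dimension at most $r-3$, because $A$ and $B$ are then coprime. Hence $\dim V\le r-2$.

The image of $V$ under $(z,x')\mapsto x'-k'(z)$ therefore lies in a proper algebraic subset of $\mathbb C^{r-1}$. Choose a small real $\eta$ outside this subset. Then
$$a:=A(s,k'(s)+\eta)\quad\text{and}\quad b:=B(s,k'(s)+\eta)$$
belong to $RH_\infty$ and have no common zeros in $\bar{\mathbb C}_0\cup\{\infty\}$.

By (9), $a+b\chi_r$ has constant sign on $\mathbb I$, so $a$ has that sign at every zero of $b$ there. The quoted theorem gives $k_r\in RH_\infty$ for which $a+bk_r$ is a unit. Take $k=(k'+\eta,k_r)$. ∎
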